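# Phase Retrieval of Every Signal from a Constant Number of Unit-Modulus Masks and Diagonal Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Coded diffraction patterns with phase-only masks are symmetric unit-modulus rank-one measurements that can be applied by the fast Fourier transform. The best known guarantees for an arbitrary signal $x\in\mathbb C^n$ use order $\log n$ random masks, and this order is necessary for stable recovery from the patterns alone. We prove that the logarithm disappears when the diagonal of $xx^H$ is also measured. For every fixed signal, with no flatness, sparsity or genericity assumption, a constant number of independent phase masks suffices. One semidefinite program followed by $O(\log\log(1/\epsilon))$ second-order cone programs attains accuracy $\epsilon$. With $L$ masks and noise level $\nu$, the error is of order $\nu^{1-O(1/L)}$, with constants independent of the dimension and of the signal. We show that the loss $1/L$ in the exponent is optimal up to a constant factor. The analysis rests on a Hölder version of the mixed-norm restricted isometry property.

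## 1 Introduction

### 1.1 Problem Setup

Index coordinates and frequencies by $\mathbb Z_n$, and put $\chi_j(k)=e^{2\pi ijk/n}$. Let $u_1,\dots,u_L\in\mathbb C^n$ be masks whose entries are independent and uniform on the unit circle. We consider the linear maps

$$[\mathcal A(X)]_{l,k}=a_{l,k}^HXa_{l,k},\qquad (a_{l,k})_j=\overline{u_{l,j}\chi_j(k)},\qquad [\mathcal C(X)]_j=X_{jj}. \tag{1}$$

For $X=xx^H$, the map $\mathcal A$ returns the $L$ diffraction patterns $|\sum_j u_{l,j}x_j\chi_j(k)|^2$, and $\mathcal C$ returns the intensities $|x_j|^2$.

We normalize $\|x\|=1$ and observe $y\approx\mathcal A(xx^H)$ and a nonnegative vector $y_d\approx\mathcal C(xx^H)$. The noise level is

$$\nu=\|y-\mathcal A(xx^H)\|_1+\big\|\sqrt{y_d}-|x|\big\|,\qquad\text{where }\ \|y\|_1=\frac1{nL}\sum_{l,k}|y_{l,k}|. \tag{2}$$

Here $\|\cdot\|$ is the Euclidean norm, and $\sqrt{y_d}$ and $|x|$ are taken entrywise. The error is measured by $\operatorname{dist}(x',x)=\min_\theta\|x'-e^{i\theta}x\|$.

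We write $\langle v,h\rangle=v^Hh$. The letters $C,c$ denote positive absolute constants that may change from line to line. Subscripts such as $\gamma$ and $\eta$ indicate dependence on that parameter only.

### 1.2 Motivation

Zhou and Zhang [2026] observed that symmetric unit-modulus measurements see the diagonal of a matrix only through its trace. They proved that $O(nr)$ independent measurements of this kind, together with the diagonal, recover all matrices of rank $r$. Phase-only masks in diffraction imaging are one of their motivations. However, a mask produces $n$ strongly dependent measurements, which their theorem does not cover. For $r=1$, their design stores order $n^2$ phases, whereas (1) with constant $L$ stores $O(n)$.

The diagonal is also what forces $\log n$ masks in coded diffraction, since the known lower bound compares coordinate vectors. This raises the question of whether the diagonal is the only obstruction. The diagonal is a natural measurement. It is the object-plane intensity of Gerchberg and Saxton [1972], and it is the computational-basis distribution in pure-state tomography.

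### 1.3 Related Work

For a fixed arbitrary signal and masks with random amplitudes, Candès et al. [2015] proved that PhaseLift succeeds with $O(\log^4n)$ masks. Gross et al. [2017] reduced this to $O(\log^2n)$ and gave a lower bound of order $\log n$. Huang and Li [2026] attained $O(\log n)$. Recent results on stability and on nonconvex methods likewise use a number of masks that grows with $n$ [Cai et al., 2026, Huang and Wang, 2026].

A bounded number of masks is known to suffice for other purposes. Two oversampled patterns determine a two-dimensional object almost surely, under a support condition [Fannjiang, 2012]. Alternating projection then converges locally [Chen et al., 2018]. A few specially designed masks recover generic signals [Candès et al., 2013]. These results do not give a global algorithm with dimension-free stability for every signal. For independent unit-modulus vectors, Krahmer and Stöger [2020] avoid the diagonal by excluding peaky signals.

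Several of our tools come from earlier work:

- The refinement step is a constrained form of the prox-linear method, which Duchi and Ruan [2019] analyze under Lipschitz stability.
- Lemma A.3 is the golfing scheme of Gross [2011].
- The use of Grothendieck's inequality follows Guédon and Vershynin [2016].
- The vanishing moments in Appendix A.2 are the mechanism behind the uniform density of states of random unitary band matrices [Joye, 2004].
- Lemma A.4 is a dimension-free counterpart of an estimate of Guédon and Rudelson [2007]. Its proof uses the mistake-bound covering method of Zhang [2002].

### 1.4 Our Contributions

- **A constant number of masks for every signal.** Theorem 3.1 gives exact and stable recovery by convex programs from $O(n)$ measurements in total, with no assumption on $x$.
- **A Hölder mixed-norm restricted isometry property (mRIP).** The linearized problem becomes ill-conditioned as $n$ grows. The diagonal confines the error to a box, and Theorem 2.1 gives a dimension-free Hölder bound on that box. Its key ingredient is that two masks approximate most vectors to any accuracy, with polynomially bounded weights.
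- **The optimal stability exponent.** Proposition 2.1 and Corollary 3.1 show that the best dimension-free exponent with $L$ masks is $1-\Theta(1/L)$.

## 2 Near Isometry of Unit-Modulus Masks

We use the mixed norm of Zhou and Zhang [2026], without debiasing:

$$|\!|\!|M|\!|\!|=\|\mathcal A(M)\|_1+\|\mathcal C(M)\|\le2\|M\|_*. \tag{3}$$

The inequality follows from Parseval's identity and the singular value decomposition.

### 2.1 Limitations of a Constant Number of Masks

The diagonal cannot be omitted, even if the masks have arbitrary amplitudes in $[0,1]$. The patterns of $e_j$ are the constants $(|u_{l,j}|^2)_{l\le L}\in[0,1]^L$. Divide this cube into $q^L$ cells of side $1/q$. All but at most $q^L$ indices share a cell with another index. Hence, for any law of the masks, some fixed $e_j$ has an orthogonal rival with patterns within $1/q$, with probability at least $1-q^L/n$.

Two limitations remain when the diagonal is known.

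**Proposition 2.1.** *Fix $L$. Let $n=2m+1$ be large enough that $\delta=\pi m^{-1/(2L)}\le1/2$. There is a fixed unit vector $x$ such that both of the following hold with probability at least $1-e^{-\sqrt m}$.*

*(i) Some $x'$ with $|x'|=|x|$ and $0<\operatorname{dist}(x',x)\le m^{-1/2}$ satisfies*
$$\|\mathcal A(x'x'^H-xx^H)\|_1\le C\operatorname{dist}(x',x)^{1+1/(L+1)}.$$

*(ii) Some unit vectors $w,w'$ with $|w|=|w'|$ and $\operatorname{dist}(w,w')\ge1$ satisfy $\|\mathcal A(ww^H-w'w'^H)\|_1\le C\delta$.*

The proof is in Appendix A.1. By (i), a dimension-free stability exponent cannot exceed $1-1/(L+2)$. By (ii), the signal must be fixed before the masks are drawn.

### 2.2 Auxiliary Operators and Approximation with Two Masks

For functions of the frequency, write $\int f=n^{-1}\sum_kf(k)$, and take $L^p$ norms with respect to this probability measure. Then $Fv=\sum_jv_j\chi_j$ is unitary. Put $D_l=\operatorname{diag}(u_l)$, $U_l=FD_l$ and $z_l=U_lx$. Up to a factor of $2$, the linearizations of (1) at $x$ are

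$$A_lh=\operatorname{Re}(\bar z_l\,U_lh)\quad(l\ge1),\qquad A_0h=\big(\operatorname{Re}(\bar x_jh_j)\big)_j. \tag{4}$$

With respect to the real inner product $(v,h)=\operatorname{Re}\langle v,h\rangle$, the adjoint is $A_l^*\mu=U_l^*(z_l\mu)$ for real $\mu$.

**Lemma 2.1.** *There is an absolute integer $C_1\ge1$ with the following property. For every unit $x$ and every $N\ge2$, there is a deterministic complex subspace $W_N$ of dimension at most $N^{C_1}$ such that each fixed $v\perp W_N$ with $\|v\|\le1$ can be written as*

$$v=A_1^*\mu_1+A_2^*\mu_2+\rho,\qquad\|\mu_1\|_\infty,\|\mu_2\|_\infty\le N^{C_1},\qquad\mathbb E\|\rho\|\le1/N. \tag{5}$$

The proof is in Appendix A.2. A golfing scheme would need order $\log N$ masks to reach this accuracy.

### 2.3 Hölder mRIP

**Definition 2.1.** *The pair $(\mathcal A,\mathcal C)$ satisfies the Hölder mRIP at $x$, with exponent $\gamma$ and constant $c_\gamma>0$, if*

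$$c_\gamma\|h\|^{1+\gamma}\le|\!|\!|xh^H+hx^H|\!|\!|\le4\|h\| \tag{6}$$

*for all $h$ such that $\operatorname{Im}\langle x,h\rangle=0$ and $|h_j|\le|x_j|$ for every $j$.*

The upper bound is automatic from (3).

**Theorem 2.1.** *Let $0<\gamma\le1/4$ and $L\ge C/\gamma$. For every $n$ and every fixed unit $x$, with probability at least $1-e^{-c\gamma L}$, the Hölder mRIP holds at $x$ with exponent $\gamma$ and a constant depending only on $\gamma$.*

The proof is in Appendix A.3.

### 2.4 A Global Bound at Constant Accuracy

**Theorem 2.2.** *Let $\eta>0$ and $L\ge C_\eta$. For every $n$ and every fixed unit $x$, with probability at least $1-e^{-c_\eta L}$, all $X\succeq0$ with $\mathcal C(X)=\mathcal C(xx^H)$ satisfy*

$$\|X-xx^H\|_F^2\le\eta+C_\eta\|\mathcal A(X-xx^H)\|_1. \tag{7}$$

The proof is in Appendix A.4.

## 3 Exact and Stable Recovery With Unit-Modulus Masks

Put $b=\sqrt{y_d}$. First solve

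$$\hat X\in\arg\min_{M\succeq0}\|\mathcal A(M)-y\|_1\quad\text{s.t.}\quad\mathcal C(M)=y_d, \tag{8}$$

and let $x^{(0)}$ be a leading eigenvector of $\hat X$ with norm $\|b\|$. For $t\ge0$, the matrix

$$M_t(w)=ww^H-(w-x^{(t)})(w-x^{(t)})^H$$

is real-affine in $w$. The next iterate solves the second-order cone program

$$x^{(t+1)}\in\arg\min_w\ \|\mathcal A(M_t(w))-y\|_1+\|\mathcal C(M_t(w))-y_d\|\quad\text{s.t.}\quad|w_j|\le b_j\ \ \forall j,\quad\operatorname{Im}\langle x^{(t)},w\rangle=0. \tag{9}$$

Every step uses the same masks, and no step needs the noise level.

**Lemma 3.1.** *Suppose that (6) holds with $\gamma\le1/4$, that $\nu\le1$, and that $\operatorname{dist}(x^{(t)},x)\le1/2$. Then*

$$\operatorname{dist}(x^{(t+1)},x)\le C_\gamma\big(\operatorname{dist}(x^{(t)},x)^{8/5}+\nu^{1-\gamma}\big),$$

*where $C_\gamma$ depends only on $\gamma$ and $c_\gamma$.*

The proof is in Appendix A.5. The linearization error is quadratic, which outweighs the Hölder loss in (6). Combining the lemma with Section 2 gives the main result.

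**Theorem 3.1.** *Let $0<\gamma\le1/4$ and $L\ge C/\gamma$. For every $n$ and every fixed unit $x\in\mathbb C^n$, the following holds with probability at least $1-3e^{-c\gamma L}$. For all observations with $\nu\le1$, all choices of minimizers in (8) and (9), and all $t\ge0$,*

$$\operatorname{dist}(x^{(t)},x)\le C_\gamma\Big(2^{-(3/2)^t}+\nu^{1-\gamma}\Big). \tag{10}$$

The proof is in Appendix A.6. In particular:

- In the noiseless case, take $\gamma=1/4$. An absolute constant number of masks suffices, and the iterates converge to $x$, up to a global phase, at a doubly exponential rate.
- In the noisy case, the noise may depend arbitrarily on the signal and on the masks.

**Corollary 3.1.** *On the same event, every $x'\in\mathbb C^n$ for which*
$$\nu':=\|\mathcal A(x'x'^H-xx^H)\|_1+\big\||x'|-|x|\big\|\le1$$
*satisfies $\operatorname{dist}(x',x)\le C_\gamma\nu'^{\,1-\gamma}$.*

Indeed, for the observations generated by $x'$, one may choose $\hat X=x'x'^H$ and $x^{(t)}=x'$ for all $t$.

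## 4 Conclusion

The diagonal is the only reason that coded diffraction needs a growing number of masks. Once it is measured, a constant number of random phase masks recovers any fixed signal through convex programming. The recovery is stable uniformly in the dimension, with the optimal exponent $1-\Theta(1/L)$.

## References

K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115, 1994.

J.-F. Cai, Z. Jin, T. Wu, and R. Xia. Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns. arXiv:2609.30825, 2026.

E. Candès, Y. Eldar, T. Strohmer, and V. Voroninski. Phase retrieval via matrix completion. *SIAM J. Imaging Sci.*, 6, 2013.

E. Candès, X. Li, and M. Soltanolkotabi. Phase retrieval from coded diffraction patterns. *Appl. Comput. Harmon. Anal.*, 39, 2015.

P. Chen, A. Fannjiang, and G.-R. Liu. Phase retrieval with one or two diffraction patterns by alternating projections with the null initialization. *J. Fourier Anal. Appl.*, 24, 2018.

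J. Duchi and F. Ruan. Solving (most) of a set of quadratic equalities: composite optimization for robust phase retrieval. *Inf. Inference*, 8, 2019.

A. Fannjiang. Absolute uniqueness of phase retrieval with random illumination. *Inverse Problems*, 28, 2012.

R. Gerchberg and W. Saxton. A practical algorithm for the determination of phase from image and diffraction plane pictures. *Optik*, 35, 1972.

D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 57, 2011.

D. Gross, F. Krahmer, and R. Kueng. Improved recovery guarantees for phase retrieval from coded diffraction patterns. *Appl. Comput. Harmon. Anal.*, 42, 2017.

O. Guédon and M. Rudelson. $L_p$-moments of random vectors via majorizing measures. *Adv. Math.*, 208, 2007.

O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*, 165, 2016.

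G. Huang and S. Li. PhaseLift for coded diffraction patterns: optimal sampling rate. arXiv:2608.02450, 2026.

M. Huang and T. Wang. The Gauss–Newton method for phase retrieval from coded diffraction patterns. arXiv:2610.18021, 2026.

A. Joye. Density of states and Thouless formula for random unitary band matrices. *Ann. Henri Poincaré*, 5, 2004.

F. Krahmer and D. Stöger. Complex phase retrieval from subgaussian measurements. *J. Fourier Anal. Appl.*, 26, 2020.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

T. Zhang. Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.*, 2, 2002.

T. Zhou and W. Zhang. Matrix recovery via symmetric unit-modulus rank-one measurements and diagonal information. In *NeurIPS*, 2026.

## A Proof of Main Result

For a set $J$, the vector $h_J$ equals $h$ on $J$ and is zero elsewhere. We omit the index $l$ when only one mask is involved. We repeatedly use Khintchine's inequality $\mathbb E|Uv(k)|^6\le C\|v\|^6$ for fixed $v$.

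### A.1 Proof of Proposition 2.1

The variables $u_{l,j}u_{l,-j}\bar u_{l,0}^2$, for $l\le L$ and $1\le j\le m$, are independent and uniform on the circle. A given $j$ satisfies

$$|u_{l,j}u_{l,-j}\bar u_{l,0}^2+1|\le\delta\quad\text{for all }l \tag{11}$$

with probability at least $(\delta/\pi)^L=m^{-1/2}$. So such a $j$ exists with probability at least $1-e^{-\sqrt m}$.

(i) Let $a=\delta/\sqrt{2m}$ and $x=\sqrt{1-\delta^2}\,e_0+a\sum_{i\ne0}e_i$. Put $h=-2a(e_j+e_{-j})$ and $x'=x+h$. Then $|x'|=|x|$ and $\operatorname{dist}(x',x)=2\sqrt2\,a$.

The matrix $x'x'^H-xx^H$ differs from $\sqrt{1-\delta^2}\,(e_0h^H+he_0^H)$ by at most $Ca\delta$ in nuclear norm. The $l$th pattern of $e_0h^H+he_0^H$ is

$$-4a\operatorname{Re}\big[(\bar u_{l,0}u_{l,j}+u_{l,0}\bar u_{l,-j})\chi_j\big],$$

which has modulus at most $4a\delta$ by (11). The claim follows because $\delta\le\pi a^{1/(L+1)}$.

(ii) Take $w,w'=(e_0\pm(e_j+e_{-j}))/\sqrt3$. By (11), $|u_{l,0}^2\overline{U_lw}-U_lw'|\le2\delta$ pointwise, so the patterns differ by at most $C\delta$. □

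### A.2 Proof of Lemma 2.1

We need two preliminary lemmas. The first says that a random vector has a spread-out Fourier transform if its total influence is small and each entry is nearly centered in its own variable.

**Lemma A.1.** *Let $\xi_j$, $j\in\mathbb Z_n$, be independent, and let $\mathbb E_j$ integrate out $\xi_j$. Let $w=w(\xi)$ satisfy $\|w\|\le1$ and $\sum_j\mathbb E\|w-\mathbb E_jw\|^2\le K$. Let $0<\theta<1$, and let $T$ be a fixed set with $|T^c|\le1/\theta$. Then $Fw=f+f'$, where*

$$\mathbb E\|f\|_4^4\le C\theta^{-4},\qquad\mathbb E\|f'\|_2^2\le2\theta K+2\sum_{j\in T}\mathbb E|\mathbb E_jw_j|^2.$$

*Proof.* For $J\subset T$, define a vector $w^J$ supported on $J$ by
$$w^J_j=\Big(\prod_{i\in J\setminus\{j\}}\mathbb E_i\Big)(w_j-\mathbb E_jw_j).$$
Given $\xi_{J^c}$, its entries are independent, centered and bounded by $2$, and their variances sum to at most $1$. Hence $\mathbb E\|Fw^J\|_4^4\le7$.

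Let $J$ contain each element of $T$ independently with probability $\theta$. Let $\tilde w$ be the average of $\theta^{-1}w^J$ over $J$. By convexity, $\mathbb E\|F\tilde w\|_4^4\le7\theta^{-4}$.

Expand $w=\sum_Sw^{[S]}$ in its orthogonal Efron–Stein decomposition, so that $\sum_S|S|\,\mathbb E\|w^{[S]}\|^2\le K$. For $j\in T$,

$$w_j-\mathbb E_jw_j=\sum_{S\ni j}w_j^{[S]},\qquad\tilde w_j=\sum_{S\ni j}(1-\theta)^{|S\cap T|-1}w_j^{[S]}.$$

Since $(1-(1-\theta)^k)^2\le\theta k$, we obtain $\sum_{j\in T}\mathbb E|w_j-\mathbb E_jw_j-\tilde w_j|^2\le\theta K$. Take $f=F(\tilde w+w_{T^c})$, and note that $\|Fw_{T^c}\|_\infty\le\theta^{-1/2}$. □

The second lemma removes the dependence between $D_l$ and $z_l$. Its error is bounded in Frobenius norm, and is therefore negligible outside a subspace of bounded dimension.

**Lemma A.2.** *Let $u=(u_1,u_2)$, and let $u'$ be an independent copy. Let $Q(u,u')$ be a product of $q$ matrices. Suppose that each factor is either $\operatorname{diag}(u_l)^{\pm1}$, or a contraction depending on $u'$ that is $\lambda|x_j|$-Lipschitz in operator norm in the phase of $u'_{l,j}$, for all $l,j$. Then*

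$$\|\mathbb EQ(u,u)-\mathbb EQ(u,u')\|_F\le Cq^2\lambda.$$

*Proof.* Write each phase as $2\pi\Phi(g_{l,j})$, where $g$ is a standard Gaussian vector and $\Phi$ is the normal distribution function. For bounded Lipschitz functions $f_1,f_2$, the Gaussian covariance identity states that

$$\mathbb E[f_1(g)f_2(g)]-\mathbb Ef_1\,\mathbb Ef_2=\int_0^1\sum_{l,j}\mathbb E\Big[\partial_{l,j}f_1(g)\;\partial_{l,j}f_2\big(\tau g+\sqrt{1-\tau^2}\,g'\big)\Big]d\tau.$$

Apply it to the entries of $Q$. One derivative falls on a diagonal factor, and the other on a factor depending on $u'$. This gives at most $2q^2$ terms of the form

$$P_1\sum_jc_j\,e_je_j^HP_2(\partial_{l,j}H)P_3,$$

or of the mirrored form. Here the $P_i$ are contractions that do not depend on $j$, $|c_j|\le C$, and $\|\partial_{l,j}H\|\le C\lambda|x_j|$. The $j$th row of the sum has norm at most $C\lambda|x_j|$, so the term has Frobenius norm at most $C\lambda$. For mirrored terms, use columns. □

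We also need the small-ball bound

$$\mathbb P(|z(k)|\le\sigma)\le C\sqrt\sigma. \tag{12}$$

The characteristic function of $\operatorname{Re}z(k)$ is $\prod_jJ_0(|x_j|t)$. The Bessel function satisfies $J_0(t)=1-t^2/4+O(t^4)$ near zero, $|J_0(t)|<1$ for $t\ne0$, and $J_0(t)=O(t^{-1/2})$. Thus $|J_0(t)|\le(1+ct^2)^{-1/4}$. The product obeys the same bound because $\|x\|=1$. Esseen's inequality $\mathbb P(|Y|\le\sigma)\le C\sigma\int_0^{1/\sigma}|\mathbb Ee^{itY}|\,dt$ now gives (12).

*Proof of Lemma 2.1.* We may assume $\|v\|=1$. Let $m\ge2$ be an integer, and put

$$\sigma=m^{-64},\qquad\phi(z)=\Big(\frac z{\max(|z|,\sigma)}\Big)^2.$$

The function $\phi$ is bounded by $1$ and is $2/\sigma$-Lipschitz. Define the antilinear contractions

$$R_lw=-U_l^*\big(\phi(z_l)\overline{U_lw}\big)=-\bar D_lH_l\bar D_l\bar w,\qquad H_l=F^*\phi(z_l)\bar F.$$

Let $w_0=v$ and $w_t=R_{l(t)}w_{t-1}$ for $1\le t\le2m-2$, where $l(t)$ alternates $1,2,1,2,\dots$. Then $w_{2k}=V^kv$, where

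$$V=R_2R_1=\bar D_2H_2\bar D_2D_1\bar H_1D_1.$$

Put $p_t=D_{l(t)}w_{t-1}$ and $Y_t=Fp_t$. We have $p_1=D_1v$. For $t\ge2$, the following structure holds:

> (∗) Up to sign and complex conjugation, $p_t=P_tv$, where $P_t$ is a product of $O(m)$ factors from $\{D_1,\bar D_2,\bar H_1,H_2\}$. Its two leftmost factors are $D_1$ and $\bar D_2$.

The point is that the inverse factors $\bar D_1$ and $D_2$ never occur.

**Step 1: the decomposition.** Fix $t$, write $l=l(t)$, and let $\Omega_t=\{|z_l|\ge\sigma,\ |Y_t|\le M\}$, where $M$ is chosen in Step 2. We have $w_{t-1}-w_t=U_l^*(Y_t+\phi(z_l)\bar Y_t)$. Therefore

$$w_{t-1}-w_t=A_l^*\mu^{(t)}+\rho_t,\qquad\mu^{(t)}=1_{\Omega_t}\frac{2\operatorname{Re}(\bar z_lY_t)}{|z_l|^2},\qquad\|\rho_t\|\le2\|1_{\Omega_t^c}Y_t\|_2.$$

Sum over $t\le2k$, and average over $0\le k<m$. This gives a decomposition of the form (5), with weights at most $2mM/\sigma$ and

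$$\|\rho\|\le\Big\|\frac1m\sum_{k<m}V^kv\Big\|+2\sum_t\|1_{\Omega_t^c}Y_t\|_2. \tag{13}$$

**Step 2: large values of $Y_t$.** We apply Lemma A.1 to $p_t$, with $\xi_j=(u_{1,j},u_{2,j})$. Differentiate $p_t$ in all the phases. By the product rule, each diagonal factor contributes at most $1$ to the Euclidean norm of the full derivative, and each factor $H_l$ or $\bar H_l$ contributes at most $2/\sigma$. The Poincaré inequality on the torus gives $K\le Cm^2/\sigma^2$.

Next we bound $\mathbb E_j(p_t)_j$, which is zero for $t=1$. Let $H_l^{(j)}$ be $H_l$ with $z_l$ replaced by $z_l-x_ju_{l,j}\chi_j$. Then $\|H_l-H_l^{(j)}\|\le2|x_j|/\sigma$.

Replace every $H_1$ in $P_t$ by $H_1^{(j)}$. By (∗), the $j$th entry of $P_tv$ becomes a polynomial in $u_{1,j}$ with no constant term, so $\mathbb E_j$ annihilates it. The same holds if every $H_2$ is replaced, using the variable $\bar u_{2,j}$, or if both are replaced.

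Hence $\mathbb E_j(P_tv)_j$ equals the expectation of the mixed difference under these two replacements. That difference telescopes into $O(m^2)$ products, each containing two factors of norm at most $2|x_j|/\sigma$. Consequently,

$$|\mathbb E_j(p_t)_j|\le Cm^2|x_j|^2/\sigma^2.$$

Take $\theta=\sigma^4m^{-8}$, $T=\{j:|x_j|^2\le\theta\}$ and $M=m^2\theta^{-2}$. Since $\sum_{j\in T}|x_j|^4\le\theta$, Lemma A.1 gives $Y_t=f+f'$ with $\mathbb E\|f'\|_2^2\le Cm^{-4}$. Pointwise, $|Y_t|^21_{\{|Y_t|>M\}}\le4|f'|^2+16|f|^4/M^2$. Thus

$$\mathbb E\int|Y_t|^21_{\{|Y_t|>M\}}\le Cm^{-4}. \tag{14}$$

**Step 3: the decoupled model.** Let $\psi(z)=\min\{1,(2-|z|/\sigma)_+\}$. Then $\int\psi(z_{l(t)})|Y_t|^2=v^HQ_tv$, where $Q_t$ is a Hermitian product of the type in Lemma A.2, with $q=O(m)$ and $\lambda=2/\sigma$. The powers $V^k$, $1\le k<m$, are also products of that type.

In the decoupled model, the functions $z_1,z_2$ are computed from an independent copy of the masks. Condition on that copy. Then $\mathbb EV^k=0$, because $V^k$ is a homogeneous polynomial of positive degree in $u_1$. Also $\mathbb E_j(p_t)_j=0$ for every $j$, and $K\le Cm^2$.

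Apply Lemma A.1 with $T=\mathbb Z_n$ and $\theta=m^{-6}$. Then use Cauchy–Schwarz and average over the copy using (12). In the decoupled model this gives

$$\mathbb E\int\psi(z_{l(t)})|Y_t|^2\le Cm^{-4}+Cm^{12}\sigma^{1/4}\le Cm^{-4}.$$

**Step 4: the exceptional subspace.** For each $Q_t$, and for the Hermitian part of each $V^k$, take the difference between its true and decoupled expectations. By Lemma A.2, these $O(m)$ deterministic Hermitian matrices have Frobenius norm at most $Cm^2/\sigma$.

Let $W$ be the span of all their eigenvectors whose eigenvalues exceed $m^{-4}$ in modulus. Then $\dim W\le m^C$, and $W$ does not depend on $v$. For $v\perp W$, the true model satisfies

$$\mathbb E\int|Y_t|^21_{\{|z_{l(t)}|<\sigma\}}\le Cm^{-4},\qquad\big|\mathbb E\operatorname{Re}\langle v,V^kv\rangle\big|\le m^{-4}\quad(1\le k<m). \tag{15}$$

By Sz.-Nagy's dilation theorem, the nonnegative powers of the contraction $V$ are compressions of the powers of one unitary operator. Hence

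$$\Big\|\sum_{k<m}V^kv\Big\|^2\le m+2\sum_{k=1}^{m-1}(m-k)\operatorname{Re}\langle v,V^kv\rangle.$$

Together with (13)–(15), this gives $\mathbb E\|\rho\|\le Cm^{-1/2}$. Take $m=\lceil C^2N^2\rceil$ and $W_N=W$. The weights and the dimension are then bounded by a fixed power of $N$. □

### A.3 Proof of Theorem 2.1

We use Lemma 2.1 to show that vectors nearly annihilated by a block of masks have short descriptions. One further mask then excludes all of them. We begin with three lemmas.

**Lemma A.3.** *For fixed $v$ with $\|v\|\le1$ and $L_0$ masks, there is a random vector $\rho$ with $\mathbb E\|\rho\|\le e^{-cL_0}$ such that, whenever $\operatorname{Im}\langle x,h\rangle=0$,*

$$|(v,h)|\le L_0\Big(\|A_0h\|+\sum_{l\le L_0}\|A_lh\|_1\Big)+\|\rho\|\|h\|.$$

*Proof.* We may project $v$ onto the real hyperplane $\operatorname{Im}\langle x,v\rangle=0$. This hyperplane contains the ranges of all $A_l^*$, $l\ge0$. On it, expanding fourth moments gives

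$$\mathbb E\|Av\|_2^2+\|A_0v\|^2=\tfrac12\|v\|^2+\tfrac32\langle x,v\rangle^2.$$

Let $\mu=Av\cdot1_{\{|z|\le K,\ |Uv|\le K\|v\|\}}$. For a large absolute constant $K$, Khintchine's inequality gives $\mathbb E(v,A^*\mu)\ge\mathbb E\|Av\|_2^2-\frac14\|v\|^2$. Both $\|\mu\|_\infty$ and $\|A^*\mu\|$ are at most $K^2\|v\|$.

With $\tau=\frac14(K^2+1)^{-2}$, the vector $v'=v-\tau(A^*\mu+A_0^*A_0v)$ therefore satisfies $\mathbb E\|v'\|^2\le(1-\tau/4)\|v\|^2$. Perform this update once for each mask, skipping it whenever it would increase the norm. Let $\rho$ be the final vector. The update for mask $l$ changes $(v,h)$ by at most $\|A_lh\|_1+\|A_0h\|$. □

For the next lemma, let $Z$ be the $\ell_2$-sum of a finite-dimensional real $L^4$ space and a Euclidean space. The function $\Psi=\frac12\|\cdot\|_Z^2$ satisfies [Ball et al., 1994]

$$\Psi(\omega+g)\le\Psi(\omega)+\langle\nabla\Psi(\omega),g\rangle+\tfrac32\|g\|_Z^2. \tag{16}$$

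**Lemma A.4.** *Let $0<\delta\le1/2$, $B\ge2$ and $\sum_{j\in I}\beta_j^2\le B^2$. For $j\in I$, let $h_j(\zeta)$ and $w_j(\zeta)$ be complex-valued functions on $Z^*$. Suppose that their real and imaginary parts are pairings with four fixed elements of $Z$, called features, each of norm at most $\delta$. Let $\mathcal K$ be the set of $\zeta$ such that*
$$\|\zeta\|_{Z^*}\le1,\qquad\|h(\zeta)\|\le1,\qquad\|w(\zeta)\|\le1,\qquad|h_j(\zeta)|\le\beta_j\ \ \forall j.$$
*Then, for independent uniform phases $u_j$,*

$$\mathbb E\sup_{\zeta\in\mathcal K}\Big|\sum_{j\in I}u_jh_j(\zeta)w_j(\zeta)\Big|\le C\big(\delta^2\log(B/\delta)\big)^{1/4}.$$

*Proof.* Put $\alpha=(\delta^2\log(B/\delta))^{1/4}$. The supremum is at most $1$, so we may assume $\alpha\le1/8$.

**Dyadic decomposition.** Fix $\zeta\in\mathcal K$ and write $p_j=(h_j,w_j)\in\mathbb C^2$, so that $|p_j|\le2\delta$. Let $a$ range over $2\delta\cdot2^{-k}$, $k\ge0$. For $p=(h,w)$, define

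$$q_a(p)=hw\,\big(1-\big|\log_2(|p|/a)\big|\big)_+.$$

Then $h_jw_j=\sum_aq_a(p_j)$. The function $q_a$ is $Ca$-Lipschitz and is supported on $a/2\le|p|\le2a$. Set

$$I_a=\{j:\beta_j\ge\alpha a\},\qquad m_a=\sum_j|p_j|^21_{\{a/4\le|p_j|\le4a\}}.$$

We have $\sum_am_a\le10$ and $\sum_aa^2|I_a|\le2B^2/\alpha^2$. For $j\notin I_a$ we have $|h_j|<\alpha a$, so $\sum_{j\notin I_a}|q_a(p_j)|\le C\alpha m_a$.

**A short description of $\zeta$.** Start from $\omega=0$ and process the scales $a$ in decreasing order. At scale $a$, repeat the following as long as possible. If some signed feature $g$ of an index in $I_a$ satisfies $\langle\nabla\Psi(\omega)-\zeta,g\rangle<-\alpha a$, add $\alpha ag/(3\delta^2)$ to $\omega$.

By (16), each update lowers $\Psi(\omega)-\langle\zeta,\omega\rangle$ by at least $(\alpha a)^2/(6\delta^2)$. This quantity starts at $0$ and is always at least $-1/2$. So the numbers $n_a$ of updates satisfy

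$$\sum_aa^2n_a\le3\delta^2/\alpha^2.$$

At the end of scale $a$, put $\hat p_j^{\,a}=p_j(\nabla\Psi(\omega))$. For $j\in I_a$ we have $|\hat p_j^{\,a}-p_j|\le2\alpha a\le a/4$. Consequently,

$$\sum_{j\in I_a}|q_a(\hat p_j^{\,a})-q_a(p_j)|\le C\alpha m_a,\qquad s_a^2:=\sum_{j\in I_a}|q_a(\hat p_j^{\,a})|^2\le Ca^2m_a.$$

The vector $\hat p^{\,a}$ is determined by a code. For each $a'\ge a$, the code records how often each of the $8|I_{a'}|$ signed features was used at scale $a'$. Put a probability $\pi_a$ on codes by making these counts independent, with law $(1-\tau)\tau^k$ for $k\ge0$, where $\tau=(\delta/B)^2$. The code of $\zeta$ has length

$$\ell_a:=-\log\pi_a(\text{code})\le\sum_{a'\ge a}\big(n_{a'}\log(1/\tau)+16\tau|I_{a'}|\big).$$

Summing the geometric series gives $\sum_aa^2\ell_a\le C\delta^2\alpha^{-2}\log(B/\delta)=C\alpha^2$.

**Union bound.** For a fixed code, let $X_a=\sum_{j\in I_a}u_jq_a(\hat p_j^{\,a})$. Hoeffding's inequality gives $\mathbb E\exp(|X_a|^2/(Cs_a^2))\le2$, with the convention $0/0=0$. Let $\Xi_a\ge1$ be the $\pi_a$-average of this exponential over all codes. Then $\mathbb E\,\Xi_a\le2$, and every code satisfies $|X_a|^2\le Cs_a^2(\ell_a+\log\Xi_a)$.

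By Cauchy–Schwarz, simultaneously for all $\zeta\in\mathcal K$,

$$\Big|\sum_ju_jh_jw_j\Big|\le C\alpha+\sum_a|X_a|\le C\alpha+C\Big(\alpha^2+\sum_aa^2\log\Xi_a\Big)^{1/2}.$$

Finally, $\mathbb E\sum_aa^2\log\Xi_a\le C\delta^2\le C\alpha^2$. □

The third lemma is deterministic in the mask. It rewrites a quadratic form in terms of sums to which Lemma A.4 applies.

Let $0<\theta\le1/2$ and $T=\{j:|x_j|^2\le\theta\}$. Let $J$ contain each element of $T$ independently with probability $\theta$, and let $\mathbb E_J$ denote the average over $J$. Put

$$z^J=Ux_{T^c}+(1-\theta)^{-1}Ux_{T\setminus J}.$$

Write $Y^+=Y$ and $Y^-=\bar Y$. For $\phi:\mathbb C\to\mathbb C$, define

$$S_J^\pm(\phi;h,h')=\int\phi(z^J)\,Uh_J\,(Uh'_{J^c})^\pm=\sum_{j\in J}u_jh_j(\Lambda h')_j. \tag{17}$$

Here $(\Lambda h')_j=\int\chi_j\,\phi(z^J)(Uh'_{J^c})^\pm$. The map $\Lambda$ is real-linear, has norm at most $\|\phi\|_\infty$, and does not depend on $u_J$.

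**Lemma A.5.** *Suppose that $\phi$ and its first two derivatives are bounded by $K$. Let $\|h\|,\|h'\|\le1$, with $h$ supported on $T$ and $\|h\|_\infty^2\le\theta$. Then*

$$\int\phi(z)\,Uh\,(Uh')^\pm=\theta^{-1}\mathbb E_JS_J^\pm+\langle x,h\rangle\int\bar\partial\phi(z)(Uh')^\pm+d^\pm+O(K\sqrt\theta),$$

*where $d^+=0$ and $d^-=\langle h',h\rangle\int\phi(z)$.*

*Proof.* Work at a fixed frequency. Put $Y=Uh$ and $Y'=\mathbb E_J(Uh'_{J^c})^\pm$. The variables

$$\zeta=z^J-z,\qquad\upsilon=Uh_J-\theta Y,\qquad\upsilon'=Y'-(Uh'_{J^c})^\pm$$

are centered sums of independent terms. Their variances are $O(\theta)$, and $\zeta$ and $\upsilon$ have fourth moments $O(\theta^2)$. The integrand in (17) is

$$\phi(z+\zeta)\,(\theta YY'+\upsilon Y'-\theta Y\upsilon'-\upsilon\upsilon').$$

By Taylor's formula, its mean is

$$\theta\phi(z)YY'+\big(\partial\phi(z)\,\mathbb E_J\zeta\upsilon+\bar\partial\phi(z)\,\mathbb E_J\bar\zeta\upsilon\big)Y'-\phi(z)\,\mathbb E_J\upsilon\upsilon'+O\big(K\theta^{3/2}(1+|Y|)(1+|Y'|)\big).$$

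Direct computation gives
$$\mathbb E_J\bar\zeta\upsilon=-\theta\langle x,h\rangle,\qquad\mathbb E_J\zeta\upsilon=-\theta\sum_jx_jh_ju_j^2\chi_{2j}.$$
Also, $\mathbb E_J\upsilon\upsilon'$ equals $\theta(1-\theta)\sum_jh_jh_j'u_j^2\chi_{2j}$ in the $+$ case and $\theta(1-\theta)\langle h',h\rangle$ in the $-$ case.

The map $j\mapsto2j$ is at most two-to-one, so both sums involving $\chi_{2j}$ have $L^2$ norm at most $\sqrt{2\theta}$. Integrate over the frequency and use $\|Y'-(Uh')^\pm\|_2\le\theta$. □

We now fix the parameters:

$$C_2=4C_1+8,\qquad p=\lceil2C_2/\gamma\rceil,\qquad s=8(p+C_1+4),\qquad N_0=C_3p^2,\qquad\mathcal N=\{N_0^{2^i}:i\ge0\}.$$

The large absolute constant $C_3$ is chosen below. Choose $L_0=O(\log N_0)$ so that the bound $e^{-cL_0}$ in Lemma A.3 is at most $N_0^{-C_2}$. For large $C_3$ we have $L_0\le N_0$.

A *block* consists of $s$ pairs of masks and $L_0$ further masks. Put $\Delta(h)=\|A_0h\|+\sum_l\|A_lh\|_1$, where the sum is over the block. Let $\mathcal T_N$ be the set of pairs $(h,f)$, with $h\in\mathbb C^n$ and $f$ a complex function of the frequency, such that

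$$\|h\|=1,\quad\operatorname{Im}\langle x,h\rangle=0,\quad|h_j|\le N^p|x_j|\ \ \forall j,\quad\Delta(h)\le N^{-C_2},\quad\|f\|_2\le1,\quad\|f\|_1\le N^{-2}.$$

Let $\mathcal T=\bigcup_{N\in\mathcal N}\mathcal T_N$. A supremum over the empty set is zero.

**Lemma A.6.** *Fix a real-linear contraction $\Lambda$ and a set $J$, and let $u$ be a mask independent of the block. Put $w_j=(\Lambda h)_j+\int\bar f\chi_j$. Then*

$$\mathbb E\sup_{\mathcal T}\|h\|_\infty+\mathbb E\sup_{\mathcal T}\Big|\sum_{j\in J}u_jh_jw_j\Big|\le CC_3^{-1/8}.$$

*Proof.* Note that $\|w\|\le2$. We may restrict to the event that $\sum_l\|z_l\|_6\le N_0$, where the sum is over the $2s$ paired masks. Its complement has probability at most $Cs/N_0\le C/C_3$.

**Classes of indices.** Represent the real and imaginary parts of $h_j$ and $(\Lambda h)_j$ as $(v_{j,i},h)$, for $i=1,\dots,4$. Then $\|v_{j,i}\|\le1$ and $\sum_{j,i}(v_{j,i},h)^2\le2\|h\|^2$. Hence $\sum_{j,i}\|P_{W_N}v_{j,i}\|^2\le4N^{C_1}$, where $P_W$ denotes orthogonal projection.

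Let $G_N$ be the set of $j$ such that $\|P_{W_{N'}}v_{j,i}\|>1/N'$ for some $i$ and some $N'\in\mathcal N$ with $N'\le N$. These sets are deterministic and nested, and $|G_N|\le N^{C_1+3}$.

Call $j\notin G_N$ *good at level $N$* if each $v_{j,i}$ can be written as $A_l^*\mu_l+A_{l'}^*\mu_{l'}+\rho$ for one of the $s$ pairs $(l,l')$, with weights at most $N^{C_1}$ and $\|\rho\|\le N^{-1/2}$. Otherwise call it *bad*.

Apply Lemma 2.1 to the component of $v_{j,i}$ orthogonal to $W_N$, and put the other component into $\rho$. By Markov's inequality, a given pair fails with probability at most $2N^{-1/2}\le N^{-1/4}$. So $j$ is bad with probability at most $4N^{-s/4}$. By the choice of $s$,

$$\mathbb E\,\#\{j\in G_{N^2}\setminus G_N\text{ bad}\}\le C/N,\qquad\mathbb E\,N^p\Big(\sum_{j\notin G_N\text{ bad}}|x_j|^2\Big)^{1/2}\le C/N. \tag{18}$$

For $(h,f)\in\mathcal T_N$, split the indices into the following classes:

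- the set $G_{N_0}$;
- the sets $G_{N'^2}\setminus G_{N'}$ for $N'\in\mathcal N$ with $N'<N$, each treated at level $N'$;
- the complement of $G_N$, treated at level $N$.

We bound the supremum for each class separately. We then sum over all levels in $\mathcal N$, which covers every $\mathcal T_N$ at once.

**The first class and the bad indices.** Lemma A.3 gives $\mathbb E\sup_{\mathcal T}|h_j|\le4N_0^{1-C_2}$ for every $j$. Thus $G_{N_0}$ contributes at most $C/N_0$ to both expectations. By (18) and the constraint $|h_j|\le N^p|x_j|$, the bad indices contribute at most $\sum_{N\in\mathcal N}C/N\le C/N_0$.

**The good indices.** Fix a level $N$. For $(h,f)\in\bigcup_{N''\ge N}\mathcal T_{N''}$, put

$$\zeta=\Big((N^{C_1+1}A_lh)_l,\ \sqrt N\operatorname{Re}f,\ \sqrt N\operatorname{Im}f\ ;\ h\Big)\in L^{4/3}\oplus_2\ell_2=Z^*.$$

Here $l$ ranges over the paired masks, and $L^{4/3}$ is taken over $2s+2$ disjoint copies of the frequency space. Hölder's inequality gives

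$$\|A_lh\|_{4/3}\le\|A_lh\|_1^{1/4}\|z_l\|_6^{3/4}\le N^{-C_1-2}\|z_l\|_6,\qquad\|f\|_{4/3}\le\|f\|_1^{1/2}\|f\|_2^{1/2}\le N^{-1}.$$

Therefore $\|\zeta\|_{Z^*}\le3$. For good $j$, the real and imaginary parts of $h_j$ and $w_j$ are pairings of $\zeta$ with elements of $Z$ of norm at most $\delta=2N^{-1/2}$. These elements do not depend on $u$. In particular, $|h_j|\le CN^{-1/2}$.

Condition on the block, and apply Lemma A.4 to $\zeta/3$ and the good indices in $J$. On $G_{N^2}\setminus G_N$, take $\beta_j=1$. On the complement of $G_N$, where $(h,f)\in\mathcal T_N$, take $\beta_j=N^p|x_j|$. Each application gives the bound $C(p\log N/N)^{1/4}$. The sum over $N\in\mathcal N$ is at most $C(p/\sqrt{N_0})^{1/4}=CC_3^{-1/8}$. □

*Proof of Theorem 2.1.* Take a block and one further mask $u$, with associated $U$, $z$ and $A$. Define

$$\phi_-(z)=\frac{|z|^2}{2(1+|z|^2)},\qquad\phi_+(z)=\frac{\bar z^2}{2(1+|z|^2)}.$$

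Let $\theta$ be a small absolute constant. Choose $C_3$ so that the bound in Lemma A.6 is at most $\theta^2/100$.

Apply Lemma A.6 once with $\Lambda=0$ and $J=\mathbb Z_n$. Apply it also to (17), conditionally on $J$ and $u_{J^c}$, noting that $(h,f)\in\mathcal T$ implies $(h,0)\in\mathcal T$. Since $\mathbb E\int|z|^4\le2$, Markov's inequality shows that all of the following hold with probability at least $3/4$:

$$\int|z|^4\le20,\qquad\sup_{\mathcal T}\|h\|_\infty\le\theta,\qquad\sup_{\mathcal T}\Big|\int\bar f\,Uh\Big|+\theta^{-1}\sum_\pm\mathbb E_J\sup_{\mathcal T}|S_J^\pm(\phi_\pm;h,h)|\le\theta. \tag{19}$$

On this event, suppose that $(h,0)\in\mathcal T_N$ and $\|Ah\|_1\le N^{-2}$ for some $N\in\mathcal N$. Consider

$$\Gamma=\int\frac{(Ah)^2}{1+|z|^2}=\int\phi_-(z)|Uh|^2+\operatorname{Re}\int\phi_+(z)(Uh)^2.$$

The function $f=zAh/(1+|z|^2)$ satisfies $|f|\le\min(|Uh|,|Ah|)$. Hence $(h,f)\in\mathcal T_N$, and $\Gamma=\operatorname{Re}\int\bar f\,Uh\le\theta$.

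On the other hand, $|T^c|\le1/\theta$, so $\|h_{T^c}\|\le\sqrt\theta$. Also $\langle x,h\rangle=\int Ah$, which has modulus at most $N_0^{-2}\le\theta$ for large $C_3$. Lemma A.5, applied to $(h_T,h)$, and (19) now give

$$\Gamma\ge\int\phi_-(z)-C\sqrt\theta\ge\frac{(\int|z|^2)^2}{2\int|z|^2(1+|z|^2)}-C\sqrt\theta\ge\frac1{42}-C\sqrt\theta.$$

For small $\theta$, this is a contradiction.

Now let $h\ne0$ be as in Definition 2.1. Take the smallest $N\in\mathcal N$ with $N^p\ge1/\|h\|$, so that $N\le N_0\|h\|^{-2/p}$. Applying the preceding argument to $h/\|h\|$ yields

$$\Delta(h)+\|Ah\|_1\ge N^{-C_2}\|h\|\ge N_0^{-C_2}\|h\|^{1+\gamma}. \tag{20}$$

This uses $2s+L_0+1\le C/\gamma$ masks. Form as many disjoint groups of this size as possible; their number is at least $c\gamma L$. By Hoeffding's inequality, with probability at least $1-e^{-c\gamma L}$, at least half of the groups satisfy (20) for all $h$. Sum (20) over these groups and divide by $L$ to obtain (6). □

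### A.4 Proof of Theorem 2.2

For $K\ge1$, let $\phi(z)=|z|^2/(1+|z|^2/K)$. Put $M_l=U_l^*\phi(z_l)U_l$ and $M=L^{-1}\sum_lM_l$. Since $|\phi(z)-|z|^2|\le|z|^4/K$, expanding fourth moments gives

$$\mathbb EM=I+xx^H-\operatorname{diag}(|x|^2)+O(1/K)$$

in operator norm.

Let $X$ be as in the theorem. The matrix $xx^H-X$ has zero diagonal, and $\operatorname{tr}(M(xx^H-X))\le K\|\mathcal A(X-xx^H)\|_1$. Therefore

$$\tfrac12\|X-xx^H\|_F^2\le1-x^HXx\le K\|\mathcal A(X-xx^H)\|_1+C/K+C\,[M-\mathbb EM], \tag{21}$$

where
$$[B]=\sup\{|\langle h',Bh\rangle|:|h_j|\le|x_j|\ \forall j,\ \|h'\|\le1\}.$$
We used Grothendieck's inequality. It bounds $|\operatorname{tr}(BX)|$, for $X\succeq0$ with diagonal $|x|^2$, by an absolute constant times the supremum of $|\langle h',Bh\rangle|$ over $|h_j|,|h_j'|\le|x_j|$.

By symmetrization, $\mathbb E[M-\mathbb EM]\le2\,\mathbb E[L^{-1}\sum_l\epsilon_lM_l]$, where the $\epsilon_l$ are independent signs. Let $\theta$ and $T$ be as in Lemma A.5. The part $h_{T^c}$ contributes at most

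$$\sum_{j\notin T}|x_j|\,\mathbb E\Big\|L^{-1}\sum_l\epsilon_lM_le_j\Big\|\le\frac K{\sqrt{\theta L}}.$$

For $h_T$, apply the $-$ case of Lemma A.5 to each mask, with a common set $J$. The remainders contribute at most $C_K\sqrt\theta$. The two explicit terms are controlled by signed averages of the bounded vectors $U_l^*\bar\partial\phi(z_l)$ and of the bounded scalars $\int\phi(z_l)$. They contribute at most $C_K/\sqrt L$.

For the remaining term, condition on $J$ and on all mask entries outside $J$. Absorb the signs $\epsilon_l$ into the phases on $J$. By (17), this term is at most

$$\frac1{\theta L}\,\mathbb E\sup_{\|h'\|\le1}\sum_{j\in J}|x_j|\,|\xi_j(h')|,\qquad\xi_j(h')=\sum_lu_{l,j}(\Lambda_lh')_j,$$

where the $\Lambda_l$ are fixed and $\|\Lambda_l\|\le K$. For each fixed $h'$, the mean of the sum is at most $K\sqrt L$, by Cauchy–Schwarz.

The $\xi_j$ are independent. Treat their real and imaginary parts separately, and symmetrize over $j$. Then remove the absolute values with the contraction principle [Ledoux and Talagrand, 1991, Section 4.5], which states that $\mathbb E\sup_t\sum_j\epsilon_j|t_j|\le\mathbb E\sup_t\sum_j\epsilon_jt_j$ for any bounded set of real vectors $t$. The deviation from the mean contributes at most

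$$C\,\mathbb E\Big\|\sum_l\Lambda_l^*\big((\epsilon_j|x_j|\bar u_{l,j})_{j\in J}\big)\Big\|\le CK\sqrt L.$$

Altogether, $\mathbb E[M-\mathbb EM]\le C_K\big(\sqrt\theta+1/(\theta\sqrt L)\big)$.

Choose $K$, then $\theta$, and then $L=L_\eta$. By (21) and Markov's inequality, (7) holds for $L_\eta$ masks with probability at least $3/4$. For larger $L$, form disjoint groups of $L_\eta$ masks. At least half of the groups succeed with probability at least $1-e^{-c_\eta L}$. Averaging over those groups proves (7). □

### A.5 Proof of Lemma 3.1

Put $r=\operatorname{dist}(x^{(t)},x)$. Change the global phase of $x$ so that $\|x^{(t)}-x\|=r$. Then $\langle x^{(t)},x\rangle$ is real and at least $1/2$. The hypotheses are unaffected by this change.

The data misfit of $xx^H$, measured as in (9), is at most $3\nu$. Replace the moduli of $x$ by $b$, and then rotate by a global phase of size $O(\nu)$. This gives a feasible point of (9) within $C\nu$ of $x$. By (3), the optimal value is at most $C(r^2+\nu)$.

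Let $w=x^{(t+1)}$ and $h=w-x$. We have

$$M_t(w)-xx^H=x^{(t)}h^H+h(x^{(t)})^H-(x-x^{(t)})(x-x^{(t)})^H.$$

It follows that $|\!|\!|xh^H+hx^H|\!|\!|\le C(r^2+\nu+r\|h\|)$.

Shrink the entries of $w$ to obtain $w'$ with $|w_j'|\le|x_j|$ and $\|w'-w\|\le\nu$. Put

$$h'=w'-x-i\operatorname{Im}\langle x,w'\rangle\,x.$$

Then $|h_j'|\le3|x_j|$ and $\operatorname{Im}\langle x,h'\rangle=0$. Since $\operatorname{Im}\langle x^{(t)},h\rangle=0$, we have $\|h'-h\|\le2\nu+r\|h\|$. In particular, $\|h\|\le2\|h'\|+4\nu$.

Applying (6) to $h'/3$ gives

$$\|h'\|^{1+\gamma}\le C_\gamma(r^2+\nu+r\|h'\|).$$

Thus $\|h'\|\le C_\gamma\big(r^{2/(1+\gamma)}+\nu^{1/(1+\gamma)}+r^{1/\gamma}\big)$. The lemma follows from $\gamma\le1/4$ and $1/(1+\gamma)\ge1-\gamma$. □

### A.6 Proof of Theorem 3.1

First use Theorem 2.1 with exponent $1/4$, and write $r_t=\operatorname{dist}(x^{(t)},x)$. By Lemma 3.1, there are absolute constants $0<r_*\le1/2$ and $C_*$ such that

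$$r_t\le r_*\quad\Longrightarrow\quad r_{t+1}\le\max\{r_t^{3/2},\ C_*\nu^{3/4}\}. \tag{22}$$

Next we bound $r_0$. Let $\tilde x$ have moduli $b$ and the phases of $x$. Then $\tilde x\tilde x^H$ is feasible in (8), so $\|\mathcal A(\hat X-xx^H)\|_1\le C\nu$.

Write $\hat X=\operatorname{diag}(b)\,Y\operatorname{diag}(b)$, where $Y\succeq0$ has unit diagonal. Put $X=\operatorname{diag}(|x|)\,Y\operatorname{diag}(|x|)$. Factoring $Y$ as a Gram matrix of unit vectors gives $\|X-\hat X\|_*\le3\nu$. Theorem 2.2, applied to $X$, now yields

$$r_0\le C\|\hat X-xx^H\|_F+\nu\le C\sqrt{\eta+C_\eta\nu}+C\nu.$$

Choose absolute constants $\eta$ and $\nu_0$ so small that $r_0\le r_*$ and $C_*\nu^{3/4}\le r_*$ whenever $\nu\le\nu_0$. For such $\nu$, induction with (22) gives

$$r_t\le\max\{2^{-(3/2)^t},\ C_*\nu^{3/4}\}\le\tfrac12\qquad\text{for all }t.$$

Finally, use Theorem 2.1 and Lemma 3.1 with exponent $\gamma$:

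$$r_{t+1}\le C_\gamma\big(r_t^{8/5}+\nu^{1-\gamma}\big)\le C_\gamma\Big(2^{-(3/2)^{t+1}}+\nu^{1-\gamma}\Big).$$

If $t=0$ or $\nu>\nu_0$, then (10) follows from $r_t\le\|b\|+1\le3$. We used three events, each of which fails with probability at most $e^{-c\gamma L}$, and none of which depends on the noise. □

## B Limitations

The results concern rank-one targets and continuously distributed uniform phases. Higher rank and quantized phases are not covered. We do not show that the semidefinite program (8) is exact by itself, and our guarantee relies on the refinement (9). The absolute constants are large and have not been optimized.
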